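# A Short, Self-Contained Proof of High-Accuracy Tracking for Robust Learning-Based Control of Lagrangian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helwa, Heins and Schoellig proposed a robust tracking controller for Lagrangian systems whose gain is supplied by $N$ Gaussian processes (GPs). Their main theorem states that, with probability at least $(1-\delta_p)^N$, the tracking error is uniformly ultimately bounded, with a bound that can be made arbitrarily small. We give a short proof that imports no GP concentration theorem. We keep their confidence parameter and their assumptions: bounded kernel norm, bounded noise, bounded uncertainty near the trajectory, and fast sampling. When the GP noise parameter equals the noise bound, we allow any continuous kernel in two cases. For data windows below an explicit length, the result follows from the Cauchy–Schwarz inequality and holds with probability one. When no data are discarded and the noise is centered with independent components, a one-step estimate gives $(1-\delta_p)^N$. For the squared exponential kernel of the original paper, the assumptions remove the uncertainty from the Lyapunov derivative, so the theorem holds for every window. An example shows that, for general kernels, the limit on the window length cannot be dropped.

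## I. Introduction

Inverse dynamics control turns a Lagrangian system into double integrators perturbed by a model error. A robust outer loop can reject this error if it is given an upper bound on its size. In [1], the bound is learned online by GPs, and Theorem 5.1 of that paper guarantees arbitrarily accurate tracking with high probability.

The proof in [1] combines a classical Lyapunov argument with Theorem 6 of [2]. That theorem carries most of the difficulty, and two steps in its use need further justification. First, it concerns a growing data set, whereas the controller in [1] uses a sliding window. Second, the $N$ success probabilities are multiplied, although feedback makes the inputs of each GP depend on the noise seen by all the others.

In this paper, we prove the theorem directly, under the assumptions of [1]. When the GP noise parameter equals the noise bound, the regression error is controlled by a single scalar $Z_n$, and $Z_n\le n$ for any $n$ data points. This already fits inside the confidence interval of [1] for windows up to a large explicit length, so no probability is needed there. For a growing data set and centered noise with independent components, expanding one square controls $Z_n$ for all $n$. Neither argument depends on the choice of kernel. A separate observation covers the squared exponential kernel with any window, which is the exact setting of [1]. It also shows that the assumptions are degenerate for that kernel, which is why we treat general kernels.

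Section II reviews earlier work. Sections III and IV recall the problem and the controller. Section V contains the theorem and its proof, Section VI gives a counterexample for long windows, and Section VII concludes.

*Notation and Basic Definitions:* We write $x_+=\max(x,0)$, and $\|\cdot\|$ is the Euclidean norm. A *kernel* $k$ is a continuous, positive semidefinite, nonzero function on $\mathcal A\times\mathcal A$. Its reproducing kernel Hilbert space (RKHS) $\mathcal H$ is the closed span of the functions $k_a=k(a,\cdot)$. It has norm $\|\cdot\|_k$, and $f(a)=\langle f,k_a\rangle$ for $f\in\mathcal H$. The error is *uniformly ultimately bounded* by $b$ if $\|e(t)\|\le b$ for all $t\ge t_0+T$, where $T$ depends on $b$ and on a bound for $\|e(t_0)\|$, but not on $t_0$.

## II. Related Work

The robust control law and its Lyapunov analysis go back to Corless and Leitmann [3]; see also [4, Ch. 8]. We only condense that analysis. GP-based tracking of Lagrangian systems is also studied in [5] and [6], and the proof in [6] uses the same concentration theorem as [1].

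In [2], that theorem is proved with Freedman's inequality and an induction over stopped martingales, following [7]. Shorter proofs of related bounds use Gaussian mixtures [8]–[10]. Maran and Szepesvári [11, Lemma C.2] give a one-step version based on a rank-one update and an auxiliary Gaussian integral. In our notation, the mixture bound is $Z_n\le 2\gamma_n+2\ln(1/\delta_p)$. It is often sharper than what [1] requires, but it does not imply the required bound when the information gain $\gamma_n$ is small.

Our argument borrows four ideas.

- The deterministic estimate for bounded noise is a weak form of Lemma 2 of Hashimoto et al. [12].
- Viewing the noise as a martingale measured in shrinking norms is due to Martinez-Taboada, Gonzalez and Ramdas [13], who combine it with an inequality of Pinelis.
- Our supermartingale has the form of the classical scalar normal mixture [14].
- The Gaussian RKHS is known to consist of analytic functions [15] and to contain no nonzero polynomial on a set with interior [16].

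Our proof differs from these routes in what it needs. For the window lengths used in [1], it needs no concentration inequality. For growing data, it needs no Freedman or Pinelis inequality, no Gaussian integration, no tuning parameter and no union bound. One elementary estimate covers all $n$ and all values of $\gamma_n$, and one stopping argument handles the $N$ coupled GPs together.

## III. Problem Statement

As in [1], consider

$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)=u,\qquad q\in\mathbb R^N, \tag{1}$$

where $M$, $C$ and $g$ are smooth and $M$ is positive definite. Only smooth estimates $\hat M,\hat C,\hat g$ are available. The desired trajectory $q_d$ is smooth, and $q_d,\dot q_d,\ddot q_d$ are bounded. The aim is to bring the error $e=(q-q_d,\dot q-\dot q_d)$ into an arbitrarily small ball and keep it there.

## IV. Methodology

We recall the three parts of the controller of [1].

***(i) Inner-Loop Controller:*** The input $u=\hat Ma_q+\hat C\dot q+\hat g$ gives

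$$\ddot q=a_q+\eta(q,\dot q,a_q),\qquad \eta=M^{-1}\big((\hat M-M)a_q+(\hat C-C)\dot q+\hat g-g\big). \tag{2}$$

Note that $\eta$ is smooth and is affine in $a_q$.

***(ii) GPs for Learning the Uncertainty:*** At each sampling instant, the input $a=(q,\dot q,a_q)$ and a noisy value $\eta(a)+\omega$ are recorded. One GP models each component $\eta_i$ on a compact set $\mathcal A$. The GPs may have different kernels, and we usually omit the index $i$. Given inputs $a_1,\dots,a_n$ and outputs $y\in\mathbb R^n$, a GP returns

$$\mu_n(a)=\mathbf k(a)^T(K_n+\sigma_\omega^2I)^{-1}y,\qquad \sigma_n^2(a)=k(a,a)-\mathbf k(a)^T(K_n+\sigma_\omega^2I)^{-1}\mathbf k(a), \tag{3}$$

where $K_n=[k(a_j,a_l)]$ and $\mathbf k(a)=[k(a_j,a)]$. In [1], the data are the latest $n$ samples, and the kernel is the squared exponential

$$k(a,a')=\sigma_\eta^2\exp\big(-\tfrac12\|\bar M^{-1}(a-a')\|^2\big), \tag{4}$$

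with $\bar M$ diagonal and positive definite.

**Assumption 4.1.** Each $\eta_i$ has finite RKHS norm on $\mathcal A$, and each noise component is bounded in absolute value by $\bar\sigma$.

Fix $\delta_p\in(0,1)$. Let $\gamma_n$ be the maximum of $\frac12\ln\det(I+\bar\sigma^{-2}K_{n+1})$ over all lists of $n+1$ points of $\mathcal A$. The confidence parameter of [1] is

$$\beta_n=2\|\eta_i\|_k^2+2\theta_n,\qquad\text{where}\quad \theta_n=150\gamma_nL_n^3,\quad L_n=\ln\frac{n+1}{\delta_p}. \tag{5}$$

At each sampling instant, the GPs are evaluated at the current input to form

$$\rho_{GP}=\Big(\sum_{i=1}^N\big(|\mu_{n,i}|+\beta_{n,i}^{1/2}\sigma_{n,i}\big)^2\Big)^{1/2}.$$

This value is held until the next instant.

***(iii) Robust, Outer-Loop Controller:*** Choose gains that make $A=\begin{bmatrix}0&I\\-K_P&-K_D\end{bmatrix}$ Hurwitz, and let $B=\begin{bmatrix}0\\I\end{bmatrix}$. Let $P$ and $Q$ be positive definite with $A^TP+PA=-Q$. With $w=B^TPe$, the control law is

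$$a_q=\ddot q_d-[K_P\;\;K_D]\,e+r,\qquad r=-\frac{\rho\,w}{\max(\|w\|,\epsilon)},\qquad \rho=\min(\rho_{GP},\bar\rho), \tag{6}$$

where $\epsilon>0$ is a design parameter and $\bar\rho$ is specified below. The error then obeys $\dot e=Ae+B(\eta+r)$. As in [1], the closed loop is taken to be well posed and causal, so each sampled input is determined by the earlier noise.

## V. Theoretical Guarantees

Let $V(e)=e^TPe$ and $\Omega=\{e:V(e)\le V(e(0))\}$. We state the two remaining assumptions of [1] in the form in which its proof uses them.

**Assumption 5.1.** Sampling is fast enough that, if $\|\eta\|\le\rho_{GP}$ at a sampling instant, this remains true until the next one.

**Assumption 5.2.** There are $\bar\rho>0$ and a compact set $D\supset\Omega$ such that $\|\eta\|\le\bar\rho$ whenever $e\in D$.

The set $\mathcal A$ contains every input that (6) can generate with $e\in D$ and $0\le\rho\le\bar\rho$. These inputs form a bounded set because $\|r\|\le\bar\rho$. Again following [1], take $\delta_1>0$ such that $\|e\|<\delta_1$ implies $V(e)<V(e(0))$, and require

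$$\epsilon\bar\rho<2\lambda_{\min}(Q)\,\delta_1^2. \tag{7}$$

**Theorem 5.1.** *Consider system (1) with the controller of Section IV. Suppose that Assumptions 4.1, 5.1 and 5.2 and condition (7) hold, together with one of the following.*

*(a) Short memory: $\sigma_\omega=\bar\sigma$, and every data set used by a GP has size $n\le\theta_n$. The kernels and the rule for selecting data are arbitrary.*

*(b) Full memory: $\sigma_\omega=\bar\sigma$, and every data set used consists of the first $n$ samples, for some $n$. Given the past, the components of each noise vector are independent and have mean zero. The kernels are arbitrary.*

*(c) Squared exponential kernels: the kernels have the form (4). The data sets, their sizes and $\sigma_\omega$ are arbitrary.*

*Let $\alpha=\lambda_{\min}(Q)/\lambda_{\max}(P)$. Then, with probability one in cases (a) and (c), and with probability at least $(1-\delta_p)^N$ in case (b),*

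$$V(e(t))\le \exp(-\alpha(t-t_0))\,V(e(t_0))+\frac{\epsilon\bar\rho}{2\alpha}\qquad\text{for all }t\ge t_0\ge0. \tag{8}$$

*Hence $e$ is uniformly ultimately bounded by every $b>\sqrt{\epsilon\bar\rho/(2\alpha\lambda_{\min}(P))}$, a threshold that tends to zero with $\epsilon$.*

Case (c) contains Theorem 5.1 of [1] as stated. Cases (a) and (b) give the same conclusion for general kernels, and the choice $\sigma_\omega=\bar\sigma$ in them is the one made in [2].

*Proof.* Call a time $t$ *safe* if $e(s)\in\Omega$ for all $s\le t$. The first part of the proof derives (8) from the condition

$$w^T\eta\le\rho\|w\|\quad\text{at every safe time.} \tag{9}$$

The second part verifies (9).

**First part.** By (6) and (9), at a safe time,

$$w^T(\eta+r)\le\rho\|w\|\big(1-\|w\|/\epsilon\big)_+\le\epsilon\bar\rho/4 .$$

The right derivative of $V$ therefore satisfies

$$\dot V=-e^TQe+2w^T(\eta+r)\le-\lambda_{\min}(Q)\|e\|^2+\epsilon\bar\rho/2 . \tag{10}$$

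If the safe times were bounded, there would be a last one, and $e$ would then lie on the boundary of $\Omega$. There $\|e\|\ge\delta_1$, so $\dot V<0$ by (7), and slightly later times would also be safe. Hence all times are safe. Now (10) gives $\dot V\le-\alpha V+\epsilon\bar\rho/2$, which integrates to (8).

**Second part.** For cases (a) and (b), it suffices to show that every data set used at a safe time satisfies

$$|\mu_n(a)-\eta_i(a)|\le\beta_n^{1/2}\sigma_n(a)\qquad\text{for all }a\in\mathcal A. \tag{11}$$

Indeed, (11) gives $\|\eta\|\le\rho_{GP}$ at safe sampling instants. Assumptions 5.1 and 5.2 then give $\|\eta\|\le\rho$ at all safe times, and (9) follows.

Fix one GP, and write $f=\eta_i$ and $\omega_1,\dots,\omega_n$ for its scalar noise values. Dividing $f$ and the noise by $\bar\sigma$, and $k$ by $\bar\sigma^2$, leaves $\|f\|_k$, $\gamma_n$ and the validity of (11) unchanged. So assume $\bar\sigma=1$.

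Define $\Phi:\mathbb R^n\to\mathcal H$ by $\Phi x=\sum_jx_jk_{a_j}$, so that $K_n=\Phi^*\Phi$ and $y=\Phi^*f+\omega$. Set

$$W_n=(I+\Phi\Phi^*)^{-1},\qquad |x|_n^2=\langle x,W_nx\rangle\le\|x\|_k^2,\qquad S_n=\Phi\omega,\qquad Z_n=|S_n|_n^2 .$$

From (3) and the identities $W_n\Phi=\Phi(I+K_n)^{-1}$ and $W_n\Phi\Phi^*=I-W_n$, we obtain

$$\mu_n-f=W_n(S_n-f),\qquad \sigma_n(a)=|k_a|_n,\qquad \Phi^*W_n\Phi=I-(I+K_n)^{-1}. \tag{12}$$

By the Cauchy–Schwarz inequality,

$$|\mu_n(a)-f(a)|=|\langle k_a,W_n(S_n-f)\rangle|\le\sigma_n(a)\big(\|f\|_k+\sqrt{Z_n}\big)\le\sigma_n(a)\sqrt{2\|f\|_k^2+2Z_n}.$$

Thus (11) holds whenever $Z_n\le\theta_n$.

*Case (a).* The last identity in (12) gives $Z_n\le\|\omega\|^2\le n\le\theta_n$.

*Case (b).* Replace any input sampled at an unsafe time by a fixed point of $\mathcal A$; this changes nothing at safe times. Let $\mathbb E_{n-1}$ denote expectation given the first $n-1$ noise vectors, which determine $a_1,\dots,a_n$. Put

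$$\Delta_n=\det(I+K_n),\qquad h_n=2\gamma_0+\ln\Delta_n,\qquad v_n=h_n-h_{n-1},$$

with $\Delta_0=1$, so that $h_0=2\gamma_0>0$. By (12) and Cramer's rule,

$$0\le|k_{a_n}|_n^2=1-\Delta_{n-1}/\Delta_n\le v_n .$$

In particular, adding a point never decreases the determinant. Hence $\gamma_n$ is nondecreasing and $h_n\le4\gamma_n$. Hadamard's inequality gives $h_n\le(n+1)h_0$.

Since $\Phi\Phi^*$ increases with $n$, the norms $|\cdot|_n$ decrease. Expanding the square of $S_n=S_{n-1}+\omega_nk_{a_n}$ therefore gives

$$Z_n\le Z_{n-1}+2c_n\omega_n+v_n,\qquad c_n=\langle S_{n-1},W_nk_{a_n}\rangle,\qquad c_n^2\le v_nZ_{n-1}.$$

As $\omega_n\in[-1,1]$ is centered, convexity gives $\mathbb E_{n-1}\exp(s\omega_n)\le\cosh s\le\exp(s^2/2)$. Take $s=c_n/h_n$ and write $x=v_n/h_n$. Using $1+x\le\exp x\le1/(1-x)=h_n/h_{n-1}$, we get

$$\mathbb E_{n-1}\exp\frac{Z_n}{2h_n}\le\exp\Big(\frac x2+\frac{(1+x)Z_{n-1}}{2h_n}\Big)\le\sqrt{\frac{h_n}{h_{n-1}}}\;\exp\frac{Z_{n-1}}{2h_{n-1}} .$$

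So $X_n=\sqrt{h_0/h_n}\,\exp(Z_n/(2h_n))$ is a supermartingale with $X_0=1$. If $X_n<1/\delta_p$ and $n\ge1$, then $L_n\ge\ln2$ and

$$Z_n\le h_n\ln\frac{h_n}{h_0\delta_p^2}\le8\gamma_nL_n\le\theta_n. \tag{13}$$

For $n=0$, we have $Z_0=0\le\theta_0$.

Now restore the index $i$ and let $Y_n=\prod_{i=1}^N(1-\delta_pX_{n,i})_+\in[0,1]$. Given the past, the factors are independent, and each is a convex, nonincreasing function of $X_{n,i}$. Jensen's inequality gives $\mathbb E_{n-1}Y_n\ge Y_{n-1}$. Stopping this submartingale at its first zero $\tau$ yields

$$(1-\delta_p)^N=Y_0\le\mathbb E\,Y_{\min(n,\tau)}\le\Pr(\tau>n).$$

Let $n\to\infty$. With probability at least $(1-\delta_p)^N$, we have $X_{n,i}<1/\delta_p$ for all $n$ and $i$, and then (13) gives (11).

*Case (c).* Every $f\in\mathcal H$ extends to a real-analytic function on $\mathbb R^{3N}$ that vanishes at infinity. To see this, write (4) as $\sigma_\eta^2\,\mathbb E\exp(\mathrm i\,\zeta^T(a-a'))$ with $\zeta\sim\mathcal N(0,\bar M^{-2})$. For a finite combination $f$ of the functions $k_a$, the Cauchy–Schwarz inequality gives

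$$|f(z)|\le\sigma_\eta\|f\|_k\exp\big(\|\bar M^{-1}\operatorname{Im}z\|^2\big),\qquad z\in\mathbb C^{3N}.$$

Limits in $\mathcal H$ are therefore uniform on strips around $\mathbb R^{3N}$, and they retain both properties.

Fix a safe time with $w\ne0$. As $\rho$ ranges over $[0,\bar\rho]$, (6) traces a nondegenerate segment of $\mathcal A$ along which only $a_q$ varies. By (2), $\eta_i$ is affine on this segment. Its analytic extension is then affine on the whole line and vanishes at infinity, so it is zero on that line. Thus $w^T\eta=0$ at every safe time, and (9) holds. ∎

**Remark 5.1.** Case (a) covers very long windows. Suppose that $k(a,a)\ge\bar\sigma^2$ for some $a\in\mathcal A$. Repeating that point gives $\gamma_n\ge\frac12\ln(n+2)$, so $\theta_n\ge75\ln^4(n+1)$. This is at least $n$ for every $n\le10^6$, whatever the value of $\delta_p$. The windows in [1] have $n=20$ and $n=50$.

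**Remark 5.2.** The proof of case (c) shows that Assumption 4.1 is very restrictive for the kernel (4), since it forces $w^T\eta=0$. Cases (a) and (b) do not rely on this degeneracy. They apply, for example, to Matérn kernels, whose RKHS contains the restriction to $\mathcal A$ of every smooth function. They also never use that $\eta$ is affine in $a_q$.

**Remark 5.3.** By (13), case (b) remains true with the smaller parameter $\beta_n=2\|\eta_i\|_k^2+16\gamma_nL_n$.

## VI. A Counterexample for Long Windows

Theorem 5.1 omits long sliding windows with general kernels. We now show that the conclusion can fail there.

Take $N=1$, $M=\hat M=1$, $C=\hat C=\hat g=0$ and $g=-1$, so that $\eta\equiv1$. Let $q_d=0$, $e(0)\ne0$, $k\equiv1$ and $K_P=K_D=\bar\rho=\bar\sigma=\sigma_\omega=1$. Let the noise values be independent fair signs. Assumptions 4.1 and 5.2 hold, and Assumption 5.1 holds because $\eta$ is constant. A window of length $n$ gives

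$$\mu_n=\frac{1}{n+1}\sum_{j=1}^ny_j,\qquad \sigma_n^2=\frac1{n+1},\qquad \gamma_n=\tfrac12\ln(n+2).$$

Hence $\beta_n\sigma_n^2\to0$ as $n\to\infty$. Fix $n$ with $\beta_n\sigma_n^2\le1/4$.

Almost surely, arbitrarily long runs of noise values equal to $-1$ occur arbitrarily late. While the window lies inside such a run, $\mu_n=0$ and $\rho\le1/2$, so

$$\ddot q+\dot q+q=1+r\ge1/2 .$$

If $\|e\|\le b$ on such an interval of length $\ell$, integration gives $\ell/2\le4b+b\ell$. Since $\ell$ can be arbitrarily large, every ultimate bound satisfies $b\ge1/2$, however small $\epsilon$ is.

## VII. Conclusions

We have given a short, self-contained proof of the tracking theorem of [1] under its own assumptions. For its squared exponential kernel, the theorem holds with probability one and any window, because the assumptions remove the uncertainty from the Lyapunov derivative. For general kernels with $\sigma_\omega=\bar\sigma$, it holds with probability one for windows of length $n\le\theta_n$. If instead no data are discarded and the noise is centered with independent components, it holds with probability at least $(1-\delta_p)^N$. For general kernels, the limit on the window length cannot be removed.

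## References

[1] M. K. Helwa, A. Heins, and A. P. Schoellig, "Provably robust learning-based approach for high-accuracy tracking control of Lagrangian systems," *IEEE Robot. Autom. Lett.*, vol. 4, no. 2, pp. 1587–1594, 2019. Numbering follows arXiv:1804.01031.

[2] N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, vol. 58, no. 5, pp. 3250–3265, 2012.

[3] M. Corless and G. Leitmann, "Continuous state feedback guaranteeing uniform ultimate boundedness for uncertain dynamic systems," *IEEE Trans. Autom. Control*, vol. 26, no. 5, pp. 1139–1144, 1981.

[4] M. W. Spong, S. Hutchinson, and M. Vidyasagar, *Robot Modeling and Control*. Wiley, 2006.

[5] T. Beckers, D. Kulić, and S. Hirche, "Stable Gaussian process based tracking control of Euler–Lagrange systems," *Automatica*, vol. 103, pp. 390–397, 2019.

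[6] G. Giacomuzzo, M. Abdelwahab, M. Calì, A. Dalla Libera, and R. Carli, "A robust controller based on Gaussian processes for robotic manipulators with unknown uncertainty," arXiv:2507.11170, 2025.

[7] V. Dani, T. P. Hayes, and S. M. Kakade, "Stochastic linear optimization under bandit feedback," in *Proc. COLT*, 2008.

[8] Y. Abbasi-Yadkori, "Online learning for linearly parametrized control problems," Ph.D. thesis, University of Alberta, 2013.

[9] S. R. Chowdhury and A. Gopalan, "On kernelized multi-armed bandits," in *Proc. ICML*, 2017.

[10] J. Whitehouse, Z. S. Wu, and A. Ramdas, "On the sublinear regret of GP-UCB," arXiv:2307.07539, 2023.

[11] D. Maran and C. Szepesvári, "Sharper guarantees for misspecified kernelized bandit optimization," arXiv:2605.05967, 2026.

[12] K. Hashimoto, A. Saoud, M. Kishida, T. Ushio, and D. V. Dimarogonas, "Learning-based symbolic abstractions for nonlinear control systems," *Automatica*, vol. 146, 2022.

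[13] D. Martinez-Taboada, T. Gonzalez, and A. Ramdas, "Vector-valued self-normalized concentration inequalities beyond sub-Gaussianity," arXiv:2511.03606, 2025.

[14] V. H. de la Peña, M. J. Klass, and T. L. Lai, "Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws," *Ann. Probab.*, vol. 32, pp. 1902–1933, 2004.

[15] I. Steinwart, D. Hush, and C. Scovel, "An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, pp. 4635–4643, 2006.

[16] H. Q. Minh, "Some properties of Gaussian reproducing kernel Hilbert spaces and their implications for function approximation and learning theory," *Constr. Approx.*, vol. 32, pp. 307–338, 2010.
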